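# A Semicircle Law for Symmetry Breaking in Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

A mixture of $h$ equally weighted gaussian kernels fitted to gaussian data has been expected to break, below the critical temperature, into $h$ separate components with no preferred pattern. This article shows that in one dimension there is a preferred pattern and that every local maximum of the likelihood has it. With $P$ training samples, the kernels condense into asymptotically $\min\{\log P,\gamma\log h\}/2\eta$ clusters, where $\eta$ and $\gamma>1$ are explicit functions of the temperature. The cluster centers follow Wigner's semicircle law. We also prove that every local maximum has generalization error $\max\{1/P,h^{-\gamma}\}$, up to subpolynomial factors.

## 1 Introduction

The generalization performance of a learning machine depends on how many of its parameters it actually uses. In a gaussian mixture this can be far fewer than it is given, because kernels may coincide. The radial basis Boltzmann machine (RBBM) is a mixture with equal priors and a common variance. All its kernels coincide at high temperature, and they separate into clusters through symmetry breakings as the temperature is lowered (Rose, Gurewitz, & Fox, 1990; Kappen, 1995; see also Serov, Balanov, & Bendory, 2026).

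Akaho and Kappen (2000) studied the first of these breakings and its effect on generalization. Their expansion degenerates when the fourth cumulant of the target vanishes, and hence in the most basic case, a gaussian target. They suggested that the $h$ kernels then separate $h$ ways, with no preferred pattern. Their simulations did not show this, and they left the theory of generalization in this case open. The suggestion is natural, since the ideal distribution of the kernel means is itself gaussian and has no atoms.

In this article we show that the kernels nevertheless condense into logarithmically many clusters. We determine the number of clusters with its exact constant, their positions, and the exponent of the generalization error. The results hold at every fixed temperature below the critical one, for both the true and the empirical likelihood, and for all local maxima simultaneously.

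The closest earlier results concern the global maximum with freely adjustable priors, which is a convex problem (Lindsay, 1983). For subgaussian mixtures, that solution has nearly parametric Hellinger error (Zhang, 2009) and $O(\log P)$ atoms, and this order is attained for a gaussian target (Polyanskiy & Wu, 2020; for higher dimensions see Han, Shen, & Wu, 2026). Ma, Wu, and Yang (2024) find, up to constant factors, the number of freely weighted kernels needed to approximate a gaussian. For equal priors, Abbe and Barron (2011) obtain an approximation error of order $1/h$ in the setting of channel coding.

With equal priors the problem is not convex, and local maxima can be arbitrarily poor for well-separated targets (Jin, Zhang, Balakrishnan, Wainwright, & Jordan, 2016; Chen, Song, Xi, & Zhang, 2020). For a univariate finite mixture target, freeing the priors removes them from the true likelihood ("Global convergence," 2026). Our target is not a finite mixture of the kernels, and our priors stay fixed.

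In section 2, we define the model and its stable solutions. In section 3, we state the semicircle law. In section 4, we give the generalization error and explain why no stable solution is poor. Complete proofs are in the appendixes.

## 2 Stable Solutions of Radial Basis Boltzmann Machines

The one-dimensional RBBM with means $W=\{w_1,\ldots,w_h\}$ and inverse temperature $\beta$ is

$$p(x)=p(x\mid W;\beta)=\frac1h\sum_{i=1}^h\sqrt{\frac\beta\pi}\exp(-\beta(x-w_i)^2).\tag{2.1}$$

We write $\langle\cdot\rangle$ for the average over the target density $q$ and $\langle\cdot\rangle_P$ for the average over $P$ independent samples from $q$. The empirical and true likelihoods are $R_{\rm emp}=\langle\log p\rangle_P$ and $R_{\rm exp}=\langle\log p\rangle$. We allow $P=\infty$, which means $\langle\cdot\rangle_P=\langle\cdot\rangle$. The generalization error is

$$\mathcal E(W)=\langle\log(q/p)\rangle.\tag{2.2}$$

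We call $W$ a *stable solution* if the gradient of $R_{\rm emp}$ vanishes at $W$ and the Hessian is negative semidefinite. Every local maximum is stable. So is every fixed point of the EM algorithm that is not linearly unstable. The maximum likelihood (ML) solution is one example; it exists because a kernel sent to infinity can always be put back with a gain.

A *center* is a distinct value among the $w_i$. It is a *cluster* if at least two kernels lie exactly there, and a *single kernel* otherwise.

**Assumption.** *The target is $N[0,\sigma^2]$, and $\beta>\beta_c=1/(2\sigma^2)$ is fixed. We let $h\to\infty$, either with $P=h^{\alpha+o(1)}$ for a fixed $\alpha\in(0,\infty)$ or with $P=\alpha=\infty$.*

The temperature enters through $\eta>0$ and $\gamma>1$, defined by

$$\cosh\eta=\frac{\beta}{\beta-\beta_c},\qquad\gamma=\eta\coth\eta.\tag{2.3}$$

We also put

$$\mu=\min\{\alpha,\gamma\},\qquad k=\frac{\mu\log h}{2\eta}.\tag{2.4}$$

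## 3 Symmetry Breaking for a Gaussian Target

**Proposition 1.** *Under the assumption, the following hold with probability tending to one, uniformly over all stable solutions:*

1. *There are $(1+o(1))k$ clusters and at most $(1+o(1))k$ single kernels.*
2. *Count each cluster once, and divide its position by*

$$w_*=2\sigma\sqrt{k\tanh\eta/\cosh\eta}.\tag{3.1}$$

*The empirical distribution of these points converges weakly to the semicircle density $\frac2\pi\sqrt{1-y^2}$ on $[-1,1]$.*

The proof is given in appendix D. The kernels themselves, counted with multiplicity, still have a gaussian limit, because $p$ approaches $q$. The two laws are compatible because the cluster sizes are very unequal.

### 3.1 Origin of the Law.

In suitable units, the map from the distribution of the means to the model density is diagonal in Hermite functions. An error in mode $j$ costs about $e^{-\eta j}$ in likelihood. Placing $k$ clusters at the zeros of a Hermite polynomial, as in Gauss quadrature, removes the error in the first $2k$ modes. These zeros follow the semicircle law.

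Two effects limit $k$. First, modes with $e^{-\eta j}<1/P$ are hidden by sampling noise, so $2k\eta\le\log P$. Second, the outermost cluster needs a weight of about $e^{-2k\tanh\eta}$, and no weight is below $1/h$, so $2k\tanh\eta\le\log h$. Equation 2.4 is the smaller of the two limits. Proposition 1 says that every stable solution reaches this limit and forms essentially no further clusters.

### 3.2 Dependence on the Temperature.

For the true likelihood, $k=\frac12\coth\eta\,\log h$. The coefficient tends to $1/2$ as $\beta\downarrow\beta_c$ and grows like $\sqrt{\beta/8\beta_c}$ for large $\beta$. Thus, for large $h$, the breaking is not $h$-way at any fixed temperature, however close to the critical one.

The simulations of Akaho and Kappen (2000) used $h=P=100$. Since $\gamma>1$, the choice $h=P$ is always limited by the sample. At $\beta=2\beta_c$, for example, equation 2.4 gives $k\approx1.7$. A leading-order formula is only a rough guide at this size, but it shows that a small number of clusters need not be a numerical artifact.

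## 4 Generalization of Stable Solutions

**Proposition 2.** *Under the assumption, with probability tending to one and uniformly over all stable solutions,*

$$\mathcal E(W)=h^{-\mu+o(1)}=\max\{1/P,\,h^{-\gamma}\}\,h^{o(1)}.\tag{4.1}$$

*If $\alpha\le\gamma$, the generalization bias satisfies*

$$\left|R_{\rm emp}(W)-R_{\rm exp}(W)-U/\sqrt P\right|\le P^{-1+o(1)},\tag{4.2}$$

*where $U=\sqrt P\,(\langle\log q\rangle_P-\langle\log q\rangle)$ has mean zero and does not depend on the model.*

The upper bound in equation 4.1 is proved in appendix C and the rest in appendix D.3. In the exponent, the worst local maximum therefore generalizes as well as the ML solution. About $P^{1/\gamma}$ kernels are necessary and sufficient for an error of $P^{-1+o(1)}$, and any larger power of $P$ does no harm on this scale.

### 4.1 A Sum Rule.

Let $p(i\mid x)$ be the posterior probability of kernel $i$, and let $T=1/(2\beta)$. The Hessian of $R_{\rm emp}$ is $\mathrm{diag}(s_i)-D$, where

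$$s_i=\frac{\langle p(i\mid x)\{(x-w_i)^2-T\}\rangle_P}{T^2},\qquad D_{ij}=\frac{\langle p(i\mid x)p(j\mid x)(x-w_i)(x-w_j)\rangle_P}{T^2}.\tag{4.3}$$

If two kernels coincide, $D$ vanishes on the direction that separates them. Hence $s_i\le0$ for every kernel in a cluster of a stable solution. On the other hand, for $P=\infty$, every stationary point satisfies

$$\sum_is_i=\frac{\beta}{\beta-\beta_c}\left\langle\Big(\frac{\mathrm d}{\mathrm dx}\log\frac pq\Big)^2\right\rangle.\tag{4.4}$$

The right side measures the misfit, and the single kernels must supply all of it. We show that if the fit were worse than equation 4.1, only a few outlying single kernels could contribute appreciably. We then divide the gradient function by its zeros near such a kernel. This gives a second sum rule, which shows that the kernel contributes too little.

## 5 Conclusion

For a gaussian target, the RBBM has a definite pattern of symmetry breaking. Every stable solution has $(1+o(1))k$ clusters on a semicircle profile, and its generalization error is $e^{-2\eta k(1+o(1))}$. The number of distinct means, which is the number of parameters in use, lies asymptotically between $k$ and $2k$.

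We have not determined the exact number of single kernels or the value of the neural information criterion. The analysis is one-dimensional and keeps $\beta$ fixed, so it does not cover the limit $\beta\downarrow\beta_c$ at fixed $h$.

## Appendix A: Hermite Expansion of the Model

Put $L=\log h$. Positive constants $c,C$ may depend on $\eta$, $\alpha$, and auxiliary parameters that are held fixed. A constant that multiplies a small parameter in an exponent does not depend on that parameter. We write $A\lesssim B$ for $A\le L^CB$, $A\approx B$ for $A\lesssim B\lesssim A$, and $A\sim B$ for $A/B\to1$. The norm $\|\cdot\|$ is that of $L^2(q)$, and $\|\cdot\|_1$ refers to Lebesgue measure. Statements about the positive half-line also hold in mirror image.

Let $\tau=1/\cosh\eta$, $t=\tanh\eta$, and $b=\tanh(\eta/2)$. Rescale $x$ so that $q$ has variance $v=1/(\tau t)$. The kernel $\phi$ then has variance $T=(1-\tau)v=b/\tau$. Let $g$ be the density of $N[0,1/t]$, so that $q=g*\phi$. Then

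$$\pi(w\mid x)=g(w)\phi(x-w)/q(x)$$

is the density of $N[\tau x,b]$. For a measure $\nu'$, put $u_{\nu'}=\int\pi(w\mid\cdot)\,\mathrm d\nu'(w)$. With $\nu_i=1/(hg(w_i))$ and $\nu=\sum_i\nu_i\delta_{w_i}$, we have $u\equiv p/q=u_\nu$.

The orthonormal Hermite functions $\psi_j$ satisfy $|\psi_j|\le1$, $\|\psi_j\|_1\le C(j+1)$, and Mehler's formula (Szegő, 1975),

$$\sum_je^{-\theta j}\psi_j(z)\psi_j(w)=C_\theta\exp\Big(-\frac{z^2+w^2}2\coth\theta+\frac{zw}{\sinh\theta}\Big),\qquad\theta>0.\tag{A.1}$$

A gaussian integral shows that $K(z,w)=\langle\pi(z\mid x)\pi(w\mid x)\rangle$ is a constant multiple of the case $\theta=\eta$. Hence, with $\rho_j=\rho_0e^{-\eta j/2}$ for a constant $\rho_0$,

$$\pi(z\mid\cdot)=\sum_j\rho_j\psi_j(z)e_j,\qquad e_j=\frac1{\rho_j}\int\pi(w\mid\cdot)\psi_j(w)\,\mathrm dw.$$

The $e_j$ are orthonormal in $L^2(q)$, and $|e_j|\le1/\rho_j$. Karvonen and Särkkä (2019) use a similar expansion for kernel quadrature.

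Let $f$ be $e^{-w^2/2}$ times a polynomial of degree at most $2n$, with $n\le CL$. Write $f=\sum_{j\le2n}f_j\psi_j$, so that $|f_j|\le\|f\|_1$ and $\sup|f|\lesssim\|f\|_1$. The function $\varphi=\sum f_je_j/\rho_j$ satisfies

$$\langle\varphi(u_{\nu'}-1)\rangle=\int f\,\mathrm d\nu'-\int f\,\mathrm dw,\qquad\|\varphi\|\lesssim e^{\eta n}\|f\|_1,\qquad\sup|\varphi|\lesssim e^{2\eta n}\|f\|_1.$$

Since $u-1=2(\sqrt u-1)+(\sqrt u-1)^2$ and $\|\sqrt u-1\|^2\le\mathcal E$, we obtain

$$\Big|\int f\,\mathrm d\nu'-\int f\,\mathrm dw\Big|\lesssim\|f\|_1e^{\eta n}\|u_{\nu'}-1\|,\tag{A.2}$$

$$\Big|\int f\,\mathrm d\nu-\int f\,\mathrm dw\Big|\lesssim\|f\|_1\big(e^{\eta n}\sqrt{\mathcal E}+e^{2\eta n}\mathcal E\big).\tag{A.3}$$

Let $Q_n$ be the orthonormal polynomials for the weight $e^{-w^2/2}$, and let $\Psi_n=Q_n^2e^{-w^2/2}$. We use three classical facts (Szegő, 1975; for the complex domain see Deift, Kriecherbauer, McLaughlin, Venakides, & Zhou, 1999).

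- The zeros of $Q_n$, divided by $2\sqrt n$, lie in $(-1,1)$ and converge to the semicircle law. The largest tends to 1.
- For every zero $\xi$, Gauss quadrature and the Christoffel–Darboux formula give $\int\Psi_n/(w-\xi)^2\,\mathrm dw=1$.
- Uniformly for $\operatorname{Re}\omega$ in compact subsets of $(0,\infty)$, the Plancherel–Rotach formula gives

$$\log|\Psi_n(2\sqrt n\cosh\omega)|=n\operatorname{Re}(2\omega-\sinh2\omega)+O(\log n).\tag{A.4}$$

**Lemma 1.** *Uniformly over all $W$, $\mathcal E(W)\ge h^{-\gamma-o(1)}$.*

*Proof.* We adapt the classical lower-bound argument for equal-weight quadrature (see Kane, 2015). Suppose $\mathcal E\le h^{-\gamma-\epsilon}$. Choose $n$ with $2\eta n\sim(\gamma+\epsilon/2)L$, and let $\xi$ be the largest zero of $Q_n$. The function $f=\Psi_n(w+\xi)/(w-\xi)$ has integral 1 and $\|f\|_1\le1+2\xi$, and it is nonpositive on $[-\xi,\xi]$. By equation A.3, some $|w_i|>\xi$.

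Also $|w_i|\le\sqrt{2vL}$. Otherwise the half-line beyond $w_i$ has $p$-mass at least $1/2h$ and $q$-mass $o(1/h)$, which gives $\mathcal E\ge c/h$.

Now choose $n'$ with $2tn'\sim L$. The two bounds give $|w_i|=2\sqrt{n'}\cosh\omega$ with $c\le\omega\le\eta$. The function $2\omega-\sinh2\omega+2t\cosh^2\omega$ equals $2t$ at 0 and increases strictly on $[0,\eta]$. Equation A.4 therefore gives $\nu_i\Psi_{n'}(w_i)\ge h^c$. This contradicts $\int\Psi_{n'}\,\mathrm d\nu\le2$, which follows from equation A.3. ∎

## Appendix B: Estimates for Stable Solutions

### B.1 The Sample.

Let $\Gamma$ be the empirical distribution function minus that of $q$, so that $\langle f\rangle_P=\langle f\rangle-\int\Gamma f'$. Put $X_P=\sqrt{2v\log P}$. For $P=\infty$ we have $\Gamma=0$. Otherwise, with probability tending to one, both extreme samples have modulus in $[X_P-1,X_P]$, and

$$|\Gamma|\le CL\min\{q,\sqrt{q/P}\}.\tag{B.1}$$

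To see this, let $\bar q(x)$ be the true tail probability, which is at most $Cq(x)$ for $x\ge0$. The ratio of the empirical tail to $\bar q$ is a martingale in $x$, with mean 1 and variance at most $1/(P\bar q)$. Doob's $L^1$ inequality gives $|\Gamma|\le L\bar q$, which implies both bounds where $\bar q<1/P$. Doob's $L^2$ inequality, applied to the $O(L)$ dyadic ranges of $\bar q\ge1/P$, gives the second bound elsewhere.

From now on we consider an arbitrary sequence of such samples and of stable solutions. Equation B.1 has two immediate consequences. The empirical mass of $[y,\infty)$ is at most $Cq(y-\frac14)$ for $y\ge1$. That of $[y,y+1]$ is at least $q(y+1)/2$ for $0\le y\le X_P-1$.

### B.2 Consequences of Stationarity.

For complex $z$, define

$$r_z(x)=\frac{\pi(z\mid x)}{u(x)}=\frac{g(z)\phi(x-z)}{p(x)},\qquad F(z)=\frac1T\langle r_z(x)(x-z)\rangle_P.$$

The function $F$ is entire, and $\partial R_{\rm emp}/\partial w_i=\nu_iF(w_i)$. Thus $F(w_i)=0$, $|w_i|\le X_P$, and $s_i=\nu_iF'(w_i)$. Stability gives $s_i\le D_{ii}$ for all kernels and $s_i\le0$ in clusters.

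Let $G_i$ be the fraction of kernels within distance 1 of $w_i$. For $1\le y\le w_i-1$ and $I=[w_i-y-1,w_i-y]$, we claim that

$$G_i\le C\exp(Cy^2-yw_i/2v)\max_Ip.\tag{B.2}$$

Indeed, $F(w_i)=0$ says that $\langle(w_i-x)_+\phi(x-w_i)/p\rangle_P=\langle(x-w_i)_+\phi(x-w_i)/p\rangle_P$. The left side is at least $\phi(y+1)q(w_i-y)/(2\max_Ip)$. Since $p(x)\ge G_i\phi(|x-w_i|+1)$, the right side is at most $Cq(w_i-\frac14)/G_i$.

Taking $y$ to be a small multiple of $w_i$ gives $G_i\le Ce^{-cw_i^2}$. Hence all $|w_i|\le C\sqrt L$, half of the kernels lie in a fixed interval, and $p(x)\ge ce^{-Cx^2}$.

Put $\ell=\log u$ and $J=\|\ell'\|^2$. The function $\bar w(x)=\sum_iw_ip(i\mid x)$ is nondecreasing, and $\ell'=(\bar w-\tau x)/T$. Therefore

$$\ell''\ge-\tau/T,\qquad|\ell^{(j)}(x)|\le C_j(L^{j/2}+|x|)\quad(j\ge1),\qquad J\ge h^{-C}.\tag{B.3}$$

The last bound holds because $\ell'\le-1$ for $x\ge C\sqrt L$.

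### B.3 The Sum Rules.

Gaussian integration by parts at stationary points was also used by Chen et al. (2020). Here we combine it with division by zeros of $F$.

**Lemma 2.** *We have $\sum_is_i=J/\tau+O(h^{o(1)}\sqrt{J/P})$. Moreover, let $B$ be a monic polynomial of bounded degree, with zeros of modulus at most $C\sqrt L$, such that $F/B$ is entire. Then*

$$\Big|\int(F/B)'\,\mathrm d\nu\Big|\le CJ+h^{o(1)}\sqrt{J/P}.$$

*Proof.* Define $\mathcal Lf=Tf'+\bar wf$ and $\Lambda f=\langle(fp)'/p\rangle_P$. Direct calculation gives

$$\mathcal Lr_z=zr_z,\qquad\Lambda r_z=-F(z),\qquad\ell'=-\tau\int\partial_zr_z\,\mathrm d\nu(z).$$

The null space of $B(\mathcal L)$ is spanned by the $\partial_z^jr_z$ at the zeros of $B$, with $j$ below the multiplicity. Since $B$ divides $F$, $\Lambda$ vanishes on this space. Let $\tilde r_z$ be the polynomial in $z$, of degree less than that of $B$, that interpolates $r_z$ at these zeros. Its coefficients lie in the null space. Consequently,

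$$f_0=-\tau\int\partial_z\frac{r_z-\tilde r_z}{B(z)}\,\mathrm d\nu(z)$$

solves $B(\mathcal L)f=\ell'$, and every solution of this equation satisfies

$$\Lambda f=\tau\int(F/B)'\,\mathrm d\nu.\tag{B.4}$$

Put $[f]=\int(1+|x|)\sqrt q\,(|f|+|f'|+|f''|)\,\mathrm dx$. All solutions grow at most exponentially, so integration by parts and equation B.1 give

$$|\Lambda f-\langle f\ell'\rangle|\lesssim[f]/\sqrt P.\tag{B.5}$$

By equation B.3, each Schwartz seminorm of $\sqrt q\,\ell'$ is $\lesssim1$, while its $L^2$ norm is $\sqrt J\ge h^{-C}$. Interpolation gives

$$[\ell']\le h^{o(1)}\sqrt J.\tag{B.6}$$

The choice $B=1$, $f=\ell'$ now proves the first assertion.

For the second, we construct a small solution one factor at a time. For any complex $y$, the second derivative of $\log(\sqrt q\,|r_y|)$ is at most $-1/2v$. Let $x_0$ be its maximum point. The function

$$f(x)=\frac{r_y(x)}T\int_{x_0}^x\frac{\chi}{r_y}$$

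solves $(\mathcal L-y)f=\chi$. By the concavity just noted, $\sqrt q\,|f|$ is bounded by the convolution of $\sqrt q\,|\chi|$ with $T^{-1}e^{-x^2/4v}$. Hence $\|f\|\le C\|\chi\|$. Expressing $f'$ and $f''$ through the differential equation also gives $[f]\lesssim[\chi]$ when $|y|\le C\sqrt L$.

Iteration yields a solution of $B(\mathcal L)f=\ell'$ with $\|f\|\le C\sqrt J$ and $[f]\le h^{o(1)}\sqrt J$. Equations B.4 and B.5 complete the proof. ∎

Since $p(i\mid x)\le Ce^{Cx^2}/h$, we have

$$\sum_is_i\le\sum_iD_{ii}\le C\big\langle\min\{1,Ce^{Cx^2}/h\}(L+x^2)\big\rangle_P\le h^{-c}.$$

Lemma 2 then gives $J\le h^{-c}$.

Next, *there are $O(L)$ centers*. We count zeros by Jensen's formula, as do Polyanskiy and Wu (2020). On any disk of radius $O(\sqrt L)$ about 0, we have $|F|\le h^C$, because $p\ge\phi(x-w_1)/h$. At some point of such a disk, $|F|\ge h^{-C}$. For finite $P$, take $z=X_P+1$, where all terms of $F$ have the same sign. For $P=\infty$, use Cauchy's estimate at a kernel with $s_i\ge J/h$.

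### B.4 The Scale of a Solution.

Define

$$\delta=\max\{J,1/P\},\quad m=\Big\lfloor\frac{\log(1/\delta)}{2\eta}\Big\rfloor,\quad X=\sqrt{2v\log(1/\delta)},\quad X'=\frac{1+\tau}2X.$$

Then $cL\le m\le CL$, and $q(X)$ is a constant multiple of $\delta$. Let $\nu^0$ be the restriction of $\nu$ to $[-X',X']$.

**Lemma 3.** *On $[-X,X]$ we have $c\le u\le C$ and $q(u-1)^2\le C\delta$. The fraction of kernels outside this interval is at most $C\delta$. Moreover, $\mathcal E\lesssim\delta$ and $\|u_{\nu^0}-1\|^2\lesssim\delta$.*

*Proof.* By Cauchy–Schwarz, $q(x)(\ell(x)-\ell(0))^2\le Jq(x)\int_0^{|x|}q^{-1}\le C\delta$. Also $c\le u(0)\le C$. Thus $c\le u\le C$ and $q(u-u(0))^2\le C\delta$ on $[-X,X]$.

The kernels to the left of $X$ contribute at most $C\delta e^{-(x-X)^2/2T}$ to $p(x)$ for $x\ge X$. Those in $(X,X+2]$ form a fraction at most $Cp(X)\le C\delta$. Suppose that the fraction $\vartheta$ beyond $X$ exceeds twice this last bound. Then $p\le C\vartheta$ on $[X,\infty)$, and some $w_i>X+2$ has $G_i\ge c\vartheta/\sqrt L$. This contradicts equation B.2 with $y=1$.

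Hence $p$ has mass at most $C\delta$ outside $[-X,X]$, and $\int p=1$ gives $|u(0)-1|\le C\sqrt\delta$. The bound on $\mathcal E=\langle u-1-\ell\rangle$ follows, using $-\ell\le C(1+x^2)$ outside the interval.

Finally, as a function of $x$, $\sqrt q\,|\pi(z\mid x)|$ is a gaussian of fixed width centered at

$$x_z=2\operatorname{Re}z/(1+\tau).$$

Comparing each kernel with its value at $\pm X$ gives

$$\sqrt q\,(u-u_{\nu^0})\mathbf 1_{|x|\le X}+\sqrt q\,u_{\nu^0}\mathbf 1_{|x|>X}\le C\sqrt\delta\,e^{-c(|x|-X)^2},\tag{B.7}$$

which proves the last assertion. ∎

Let $N(z)=\max_{|x|\le X}\sqrt q\,|\pi(z\mid x)|$. For $z=w+\mathrm iy$ and a constant $N_0$,

$$N(z)=\begin{cases}N_0\exp(y^2/2b-bw^2/2),&|w|\le X',\\ \sqrt{q(X)}\,|\pi(z\mid X)|,&w\ge X'.\end{cases}\tag{B.8}$$

Let $E_\omega$ be the filled ellipse with real semiaxis $a_\omega=2\sqrt m\cosh\omega$ and imaginary semiaxis $2\sqrt m\sinh\omega$. We have $(X'/a_{\eta/2})^2\ge\eta/2b>1$. Equations A.4 and B.8 give

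$$N\approx\sqrt\delta\,|\Psi_m|\quad\text{on }\partial E_{\eta/2}.\tag{B.9}$$

Define $\Theta$ on $[2\sqrt m,\infty)$ by $\Theta(2\sqrt m)=0$ and $\Theta'=-\lambda$, where $\lambda$ is the continuous function

$$\lambda(w)=\begin{cases}\sqrt{w^2-4m},&w\le a_{\eta/2},\\ bw,&a_{\eta/2}\le w\le X',\\ (w-\tau X)/b,&w\ge X'.\end{cases}$$

For fixed $\omega\in(0,\eta/2)$, we have $e^\Theta\approx\Psi_m$ on $[a_\omega,a_{\eta/2}]$ and $e^\Theta\approx N/\sqrt\delta$ beyond. The derivative of $\Xi(w)=\Theta(w)+tw^2/2$ is at least $(t-b)w$ in the first two ranges and equals $(X-w)/T$ in the third. Therefore

$$\Xi'(w)\ge c(X-w)\ \text{ on }[2\sqrt m,X],\qquad\log(\nu_ie^{\Theta(w_i)})=\Xi(w_i)-L+O(1).\tag{B.10}$$

**Lemma 4.** *Fix $\omega\in(0,\eta/2)$. Then*

$$\nu(\{w\})\lesssim e^{-\Theta(w)}\quad\text{for }w\ge a_\omega,\tag{B.11}$$

$$|F(z)|\lesssim\sqrt\delta\,N(z)\quad\text{for }|z|\le C\sqrt L,\ |\operatorname{Re}z|\le X+2.\tag{B.12}$$

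*Proof.* For $w\le X'$, apply equation A.2 to $\nu^0$ and $f=\Psi_n$. If $w\le a_{\eta/2}$, take $n=m$. Otherwise take $n=\lfloor w^2/(4\cosh^2(\eta/2))\rfloor\ge m$, for which $\Psi_n(w)\approx e^{\eta n}N(w)$. For $w>X'$, use $\nu(\{w\})\pi(w\mid X)\le u(X)\le C$. This proves equation B.11.

Next,

$$F(z)=-\langle r_z\ell'\rangle-\frac1T\int\Gamma\,\partial_x\{r_z(x)(x-z)\}\,\mathrm dx,$$

and the derivative in the integral is $\lesssim(1+|x|)|r_z|$. On $[-X,X]$ we have $\sqrt q\,|r_z|\le CN(z)$ and $|\Gamma|\lesssim\sqrt{q\delta}$, so this interval contributes $\lesssim\sqrt\delta N(z)$.

Since $\ell$ is bounded on $[X-1,X]$ and $\ell''\ge-\tau/T$, we have $\ell'(X)\ge-C$. Thus $1/u(X+y)\le C\exp(Cy+\tau y^2/2T)$ for $y\ge0$. It follows that

$$(q|r_z|)(X+y)\le Cq(X)|\pi(z\mid X)|\,e^{Cy-y^2/2v}.$$

With $|\Gamma|\lesssim q$ and equation B.3, the tails also contribute $\lesssim\sqrt\delta N(z)$. ∎

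### B.5 Clusters Between Hermite Zeros.

Let $c_1<\cdots<c_j$ be any clusters. Since $F'(c_l)\le0$, the function $F/\prod_l(w-c_l)$ alternates weakly in sign at these points. Perturb it by a small polynomial so that the alternation is strict, and pass to the limit by Hurwitz's theorem. This gives points $y_l\in[c_l,c_{l+1}]$ such that

$$\prod_{l\le j}(z-c_l)\prod_{l<j}(z-y_l)\quad\text{divides }F.\tag{B.13}$$

The next lemma is a quantitative form of the Chebyshev–Markov–Stieltjes separation theorem.

**Lemma 5.** *Let $cL\le n\le CL$, $e^{2\eta n}\mathcal E\le L^{-C_0}$, and $hg(2\sqrt n)\ge L^{C_0}$, with $C_0$ large enough. Then there is a cluster strictly between any two consecutive zeros of $Q_n$.*

*If also $n\sim m$, there is an entire function $\Pi$ with exactly $2n-3$ zeros such that $F/\Pi$ is entire and, for fixed $\omega>0$,*

$$|F/\Pi|\lesssim\delta e^{C|m-n|}\ \text{ on }E_{\eta/2},\qquad|\Pi|\lesssim e^{C|m-n|}|\Psi_m|\ \text{ on }E_{\eta/2}\setminus E_\omega.$$

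*Proof.* Let $\xi<\xi'$ be consecutive zeros, and let $M=C\sqrt L$ bound all kernels and zeros. Put

$$f=\Psi_n\frac{M^2-w^2}{(w-\xi)(\xi'-w)}.$$

Orthogonality gives $\int f=1$. Cauchy–Schwarz and $\int\Psi_n/(w-\xi)^2=1$ give $\|f\|_1\lesssim1$. By equation A.3, $\int f\,\mathrm d\nu\ge1/2$. Since $f\le0$ at all kernels outside $(\xi,\xi')$, this gap has $\nu$-mass at least $L^{-C}$. Its single kernels supply at most $CL/(hg(2\sqrt n))$, so it contains a cluster.

Choose one cluster in each gap. Let $\Pi$ be the product in equation B.13, multiplied by $e^{-z^2/2}$ and by the squared leading coefficient of $Q_n$. By interlacing, $|\Pi|\approx|\Psi_n|$ on $E_{\eta/2}\setminus E_\omega$: there $\log|z-w|$ has slope $O(L^{-1/2})$ in $w$, and the displacements of the zeros add up to $O(\sqrt L)$. By equation A.4, $\log|\Psi_n/\Psi_m|=O(|m-n|+\log L)$ on this set. Equations B.9 and B.12 now bound $F/\Pi$ on $\partial E_{\eta/2}$, and the maximum principle bounds it inside. ∎

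## Appendix C: Proof of the Upper Bound in Proposition 2

By lemma 3, it suffices to prove $\delta\le h^{-\mu+o(1)}$. Suppose instead that $\delta\ge h^{-\mu+\epsilon}$ along a subsequence. Then $\delta=J$, the sampling terms in lemma 2 are $o(J)$, and $2tm\le(1-\epsilon/\gamma)L$. Lemma 5 applies with $n=m-\lceil C\log L\rceil$. For any fixed small $\omega>0$ it gives

$$|F|\lesssim J|\Psi_m|\quad\text{on }E_{\eta/2}\setminus E_{\omega/2}.\tag{C.1}$$

Let $S=\sum_i|s_i|$. Since $\sum_is_i\sim J/\tau$, we have $S\ge J$, and the positive terms add up to at least $S/2$. They all belong to the $O(L)$ single kernels. Call kernel $i$ *active* if $s_i\ge J/L^2$. Then

$$\sum_{i\text{ active}}s_i\ge S/3.\tag{C.2}$$

### C.1 There Are Few Active Kernels.

By equations A.4 and C.1 and the maximum principle, $|F|\le Jh^{C\omega}$ on $E_{2\omega}$. For $|w_i|\le a_\omega$, we have $\nu_i\le h^{-\epsilon/\gamma+C\omega}$. We fix $\omega$ so small that, by Cauchy's estimate, no such kernel is active.

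If $w_i>X+1$, stationarity gives

$$\langle p(i\mid x)|x-w_i|\rangle_P\le2\langle(x-w_i)_+\rangle_P\le Cq(X+\tfrac34).$$

For a large constant $C_1$, the region $|x|>C_1\sqrt L$ contributes at most $J^2$ to $s_i$. Hence $s_i\le C\sqrt L\,q(X+\frac34)+J^2\le Je^{-c\sqrt L}$, and this kernel is not active either.

By symmetry, consider an active kernel at $w=w_i\in[a_\omega,X+1]$, and write $\lambda=\lambda(w)\ge c\sqrt L$. Use equation C.1 inside $E_{\eta/2}$ and equation B.12 outside. The exponents in equations A.4 and B.8 have bounded second derivatives here, and the resulting bounds agree to first order at $a_{\eta/2}$. Taylor expansion gives

$$|F(w+z)|\lesssim Je^{\Theta(w)-\lambda\operatorname{Re}z},\qquad|z|\le1.\tag{C.3}$$

In particular, $J/L^2\le s_i\lesssim J\nu_ie^{\Theta(w)}$. Together with equation B.11, this gives $\nu_ie^{\Theta(w)}\approx1$, that is, $\Xi(w)=L+O(\log L)$. By equation B.10, all active kernels lie in $O(\sqrt{\log L})$ intervals of unit length.

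It also follows that $F'(w)\approx Je^{\Theta(w)}$. The function

$$f(z)=\frac{e^{\lambda z}F(w+z)}{zF'(w)}$$

therefore has $f(0)=1$ and $|f|\le L^C$ on the unit disk. By Jensen's formula, it has $O(\log L)$ zeros in $|z|\le1/2$ and $O(1)$ zeros in $|z|\le L^{-1/4}$. Since every center is a zero of $F$, there are $O((\log L)^{3/2})$ active kernels.

### C.2 Each Active Kernel Contributes Little.

Keep $w=w_i$ as above. By the pigeonhole principle, there is a $\varrho\in[cL^{-1/4},L^{-1/4}]$ such that $f$ has no zero in $\varrho<|z|<3\varrho$. Let $B$ be the monic polynomial whose zeros are those of $F$ within distance $\varrho$ of $w$, with multiplicity. It is real, its degree $d\ge1$ is bounded, and $w$ is a simple zero. Put $\tilde F=F/B$.

We use the following standard estimate (Titchmarsh, 1986, section 3.9). If $f(0)=1$ and $|f|\le e^A$ on the unit disk, with $A>1$, then on $|z|\le1/4$,

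$$\frac{f'(z)}{f(z)}=\sum_{f(y)=0,\ |y|\le1/2}\frac1{z-y}+O(A).$$

On $[w-\varrho,w+\varrho]$ this gives

$$\tilde F'/\tilde F=-\lambda+O(\varrho^{-1}\log L)\le-\lambda/2.$$

All kernels in this interval therefore contribute to $\int\tilde F'\,\mathrm d\nu$ with the same sign. Any other kernel $j$ is at distance at least $3\varrho$ from $w$, and it contributes $s_j/B(w_j)$, where $|B(w_j)|\ge\varrho^d$. Lemma 2 yields

$$\frac\lambda2\,\nu_i|\tilde F(w)|\le CJ+S\varrho^{-d}.$$

Finally, $s_i=\nu_i\tilde F(w)B'(w)$ and $|B'(w)|\le\varrho^{d-1}$, so

$$s_i\le\frac{CS}{\lambda\varrho}\le CSL^{-1/4}.$$

The sum over all active kernels is then $o(S)$, contradicting equation C.2. ∎

## Appendix D: Proof of Proposition 1

By appendix C and lemmas 1 and 3, $\delta=h^{-\mu+o(1)}$, so $m\sim k$. Since $2tk\le L$, lemma 5 applies with some $n\sim k$. It provides $n-1$ clusters that interlace the zeros of $Q_n$. We will prove the following claim.

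**Claim.** *$F$ has at most $(2+o(1))k$ zeros, with multiplicity, in the convex hull of the centers.*

By equation B.13, the claim bounds the number of clusters by $(1+o(1))k$. It also bounds the number of centers by $(2+o(1))k$. All but $o(k)$ of the clusters then interlace the Hermite zeros, which gives the semicircle law with radius $2\sqrt k$. In the original units, this radius is $w_*$. Thus the claim implies proposition 1.

### D.1 The Case of $\alpha>\gamma$.

Here $\delta=J$ and $\Xi(2\sqrt m)=2tm\sim L$. Fix a small $\omega>0$. Equations B.10 and B.11 exclude kernels from $[a_\omega,X]$. Lemma 3 excludes them beyond $X$, because $C\delta<1/h$. So all kernels lie in $[-a_\omega,a_\omega]$, and all $\nu_i\le h^{C\omega}$.

By lemma 2, some single kernel has $s_i\ge cJ/L$. Cauchy's estimate gives $\max_{\partial E_{2\omega}}|F|\ge Jh^{-C\omega}$. Lemma 5 then gives

$$\max_{E_{2\omega}}|F/\Pi|\ge Jh^{-C\omega},\qquad\max_{E_{\eta/2}}|F/\Pi|\le Jh^{o(1)}.$$

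Map $E_{\eta/2}$ conformally onto the disk and divide out Blaschke factors. Each zero of $F/\Pi$ in $E_{\eta/4}$ lowers the upper bound on $E_{\eta/4}$ by a factor that depends only on $\eta$. The number of these zeros is therefore at most a fixed multiple of $\omega L$. As $\omega$ is arbitrary, $F$ has $2n+o(L)$ zeros in $E_{\eta/4}$, which proves the claim.

### D.2 The Case of $\alpha\le\gamma$.

Here $\delta=P^{-1+o(1)}$ and $X\sim X_P$. By equation B.3 and lemma 3, $u=h^{o(1)}$ on $[-X_P,X_P]$. We show that the sampling noise makes equation B.12 sharp outside $E_{\eta/2}$, and we count the zeros from this.

*Step 1: The extreme samples.* The bound

$$|F(z)|\le h^{o(1)}\sqrt\delta\,N(z)\tag{D.1}$$

holds for all $|z|\le C\sqrt L$. Only the region $\operatorname{Re}z>X+2$ is new. By equation B.1, an interval of length $L^{-1/2}$ about a sample $x$ has empirical mass $\lesssim q(x)$. Hence $|F(z)|\le h^{o(1)}\max_{|x|\le X_P}|g(z)\phi(x-z)|$. In this region the maximum is $h^{o(1)}q(X)|\pi(z\mid X)|$, as required.

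At $z=\pm(X_P+1)$, all terms of $F$ have the same sign. The extreme sample alone shows that equation D.1 is an equality there, up to $h^{o(1)}$.

*Step 2: Noise at complex points.* After division by $\sqrt L$, the ellipse $E_{\eta/2}$ and the strip $|\operatorname{Re}z|<X'$ have deterministic limits. Fix a nonreal $\zeta$ in the open limiting strip and outside the limiting ellipse. Put $z=\zeta\sqrt L$ and

$$\varphi_z(x)=\pi(z\mid x)(x-z)/T=(\partial_z+tz)\pi(z\mid x).$$

Then $\langle\varphi_z\rangle=0$, $\|\varphi_z\|\approx N(z)$, and $Pq(x_z)\ge h^c$. For small $\epsilon>0$,

$$\frac{\langle|\varphi_z|^{2+\epsilon}\rangle}{P^{\epsilon/2}\|\varphi_z\|^{2+\epsilon}}\lesssim(Pq(x_z))^{-\epsilon/2}h^{C\epsilon^2}\le h^{-c}.$$

Apply Lyapunov's central limit theorem to the real or imaginary part of $\varphi_z$, whichever has the larger variance. With probability tending to one,

$$|\langle\varphi_z\rangle_P|\ge h^{-o(1)}N(z)/\sqrt P.\tag{D.2}$$

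This event does not involve $W$. By a diagonal argument, we may assume that it holds for all large $h$ at each point of a countable dense set of such $\zeta$.

*Step 3: The fit cannot cancel this noise.* Call a quantity *negligible* if it is $O(h^{-c}\sqrt\delta N(z))$. We show that $F(z)-\langle\varphi_z\rangle_P=\langle\varphi_z(1/u-1)\rangle_P$ is negligible.

Let $A$ be an interval about $x_z$ whose length is a small multiple of $\sqrt L$. On $A$, lemma 3 and equation B.6 give $|u-1|+|u'|\le h^{-c}$, and equation B.7 gives $\sqrt q\,(u-u_{\nu^0})\le h^{-c}\sqrt\delta$. Outside $A$, we have $\sqrt q\,|\pi(z\mid x)|\le h^{-c}N(z)$, so the estimates in the proof of equation B.12 gain a factor $h^{-c}$. Using also $\sqrt q\,|u-1|\le C\sqrt\delta$ on $[-X,X]$, we find that both

$$\int\Gamma\,\partial_x\{\varphi_z(1/u-1)\}\,\mathrm dx\qquad\text{and}\qquad\langle\varphi_z(1/u-1)\rangle+\langle\varphi_z(u_{\nu^0}-1)\rangle$$

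are negligible. By Cauchy's estimate, it remains to show that $\langle\pi(z\mid x)(u_{\nu^0}-1)\rangle$ is negligible, uniformly on a disk of radius $L^{-1/2}$ about our point.

Write $\nu^0=\nu^1+\nu^2$, where $\nu^1$ is the part in $E_{\eta/2}$. The measure $\nu^2$ has $O(L)$ atoms, with masses $\lesssim\sqrt\delta/N(w)$. By equation A.1,

$$|K(z,w)|=CN(z)N(w)\exp\big(-|z-w|^2/(2\sinh\eta)\big).$$

As $|\operatorname{Im}z|\ge c\sqrt L$, the contribution of $\nu^2$ is negligible. Also $\|u_{\nu^2}\|\lesssim\sqrt\delta$.

What remains is $\sum_j\rho_j\psi_j(z)A_j$, where

$$A_j=\langle e_j(u_{\nu^1}-1)\rangle=\rho_j\Big(\int\psi_j\,\mathrm d\nu^1-\int\psi_j\,\mathrm dw\Big).$$

For small fixed $\epsilon>0$, we claim that

$$\sum_je^{\epsilon(j-2m)}A_j^2\lesssim\delta h^{C\epsilon^2}.\tag{D.3}$$

The terms with $j\le2m$ are covered by $\sum A_j^2\lesssim\delta$. For $j>2m$, the Lebesgue integrals are covered by $\|\psi_j\|_1\le C(j+1)$, and we treat the $O(L)$ atoms separately.

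For an atom with $|w|\le a_\epsilon$, apply equation A.2 to $\nu^0$ and $\Psi_j$ with $j=\lfloor w^2/(4\cosh^2\epsilon)\rfloor\le m$, or with $j=0$ if $w$ is bounded. Equation A.4 shows that its mass is $\lesssim h^{C\epsilon^3}$, and $|\psi_j|\le1$ then suffices.

For an atom with $|w|=a_\omega$ and $\epsilon\le\omega\le\eta/2$, take $\theta=\min\{2\omega,\eta-\epsilon\}$ in equation A.1:

$$\sum_{j>2m}e^{\epsilon(j-2m)}\rho_j^2\psi_j(w)^2\le C\delta\exp\big(2\theta m-w^2\tanh(\theta/2)\big)\le C\delta\,e^{2\Theta(|w|)}h^{C\epsilon^2}.$$

The last step holds because the exponent is stationary at $\theta=2\omega$, where it equals $2\Theta(|w|)$. Equation B.11 now proves equation D.3.

Finally, apply equation A.1 to the pair $z,\bar z$ with $\theta=\eta+\epsilon$. For $z=w+\mathrm iy$,

$$\sum_je^{-\epsilon(j-2m)}\rho_j^2|\psi_j(z)|^2\le CN(z)^2h^{C\epsilon^2}\exp\Big\{-\frac\epsilon2\Big(\frac{w^2}{\cosh^2(\eta/2)}+\frac{y^2}{\sinh^2(\eta/2)}-4m\Big)\Big\}.$$

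Since $\zeta$ is outside the ellipse, the last factor is at most $h^{-c\epsilon}$. Cauchy–Schwarz and equation D.3, with $\epsilon$ small, complete the step.

*Step 4: Counting.* The functions

$$\Phi_h(\zeta)=L^{-1}\log\big|F(\zeta\sqrt L)/\sqrt\delta\big|$$

are subharmonic. By equation D.1, they are locally bounded above by $V+o(1)$, where $V(\zeta)=\lim L^{-1}\log N(\zeta\sqrt L)$. By step 1, they do not tend locally uniformly to $-\infty$. Every subsequence therefore has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic $\Phi\le V$, with $\Phi(\zeta)\ge\limsup\Phi_h(\zeta_h)$ whenever $\zeta_h\to\zeta$ (Hörmander, 1983, theorem 4.1.9).

Steps 2 and 3 and upper semicontinuity give $\Phi=V$ in the part of the strip outside the ellipse. In the two remaining half-planes, $V$ is harmonic, so step 1 and the maximum principle give $\Phi=V$ there too.

The zero-counting measures of $F$, rescaled and divided by $L$, converge to $\Delta\Phi/2\pi$. Outside the ellipse this measure equals $\Delta V/2\pi$. By equation B.8, $V$ has a Lipschitz gradient, so the measure gives no mass to the real axis there. The mass of the closed ellipse is a flux through a surrounding curve and is thus the same for $\Phi$ as for $V$. Multiplied by $L$, it is

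$$\frac1{2\pi}\Big(\frac1b-b\Big)\cdot4\pi k\cosh\frac\eta2\sinh\frac\eta2=2k.$$

Hence $F$ has at most $(2+o(1))k$ zeros in $[-X_P,X_P]$. This proves the claim and proposition 1. ∎

### D.3 Completion of the Proof of Proposition 2.

For $\alpha\ge\gamma$, the lower bound in equation 4.1 is lemma 1. For $\alpha<\gamma$, suppose $\mathcal E\le h^{-\alpha-\epsilon}$. Lemma 5 then applies with $n\sim(1+\epsilon')k$ for a small $\epsilon'>0$, and it produces more clusters than proposition 1 allows.

The left side of equation 4.2 is $|\int\Gamma\ell'|$. By equations B.1 and B.6, it is at most $h^{o(1)}\sqrt{\delta/P}$, which is $P^{-1+o(1)}$ when $\alpha\le\gamma$. ∎
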